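# Correction of AI systems on heterogeneous data: the sharp capacity of log-concave stochastic separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A corrector of an Artificial Intelligence (AI) system uses a hyperplane to cut a few errors off from a very large flow of correctly processed data. In practice the points of this flow are neither independent nor identically distributed. We determine, up to constant factors, when such separation can be guaranteed for log-concave data.

Let $M$ points in $\mathbb R^n$ come from $L\le M$ whitened log-concave distributions. They may be shifted arbitrarily within a ball of radius $O(\sqrt n)$, and they may be dependent, subject to a small-ball condition. We prove that, with high probability, every group of $k$ points is linearly separable from the rest if
$$k\left(\ln\frac{eM}{k}+\frac{\ln^2M\,\ln(2L)}{n}\right)\le cn .$$
The condition is optimal up to the constant, even for independent points. Thus dependence does not change the order of the capacity, but heterogeneity does. Single errors can be separated from $\exp(cn/\sqrt{\ln 2L})$ points, and from $\exp(cn^{2/3})$ points if each point has its own distribution.

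For independent data, Fisher's discriminant reaches the same capacity after one explicit Lipschitz preprocessing step. Without this step it is limited, in general, to $\exp(C\sqrt n)$ points.

## 1. Introduction

### 1.1. Correctors and non-i.i.d. data

An AI system can be repaired without retraining if a simple external classifier recognises its errors and ignores the inputs that it already handles well. Stochastic separation theorems explain why a linear classifier often suffices in high dimension [1, 2].

Gorban, Golubkov, Grechuk, Mirkes and Tyukin [1] developed these theorems in two directions. For data in a ball with the SmAC (smeared absolute continuity) property, they obtained linear separability of exponentially many points without the hypothesis of independent and identically distributed (i.i.d.) data. For i.i.d. samples from an isotropic log-concave distribution, they obtained Fisher separability of $\exp(c\sqrt n)$ points.

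They named the removal of the i.i.d. hypothesis as a task for further work. They also advocated a principle from [3]: extract a simple structure from the data, and apply stochastic separation to the residuals. We carry out both proposals for log-concave data.

### 1.2. The price of heterogeneity

Log-concave distributions may have exponential tails, so a large sample can contain many points far outside the typical ball. One distribution produces such points only in a small set of directions, but different distributions may use different directions. Together, their outliers can surround the typical points.

We compute the size of this effect. For single errors the answer is as follows, up to constant factors.

| Whitened log-concave data | Largest $\ln M$ with guaranteed linear separability |
|---|---|
| One distribution | $n$ |
| $L$ distributions | $\max\{n/\sqrt{\ln 2L},\ n^{2/3}\}$ |
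| A separate distribution for each point | $n^{2/3}$ |

Each row holds for independent points and for a wide class of dependent ones.

### 1.3. The contents of this paper

Section 2 lists the known results that we use. Section 3 proves the general separation theorem (Theorem 2). It rests on a decomposition of the data into a convex core with small covering numbers and a bounded residual (Theorem 1). Section 4 shows that the capacity is optimal (Theorem 3). Section 5 constructs one-shot discriminants of Fisher's type (Theorem 4). Section 6 proves the decomposition.

### 1.4. Historical context

Bárány and Füredi [4] proved that exponentially many random points of a ball are in convex position. Donoho and Tanner [5] described the separation of groups of Gaussian points and asked how far it extends to other ensembles.

Adamczak, Litvak, Pajor and Tomczak-Jaegermann [6] treated independent isotropic log-concave points with different distributions, for $k\le cn/\ln^2(CM/n)$. Their method needs all points to have comparable norms, which can fail beyond $M=\exp(C\sqrt n)$. Grechuk, Gorban and Tyukin [7] showed that the exponent $\sqrt n$ is optimal for Fisher's discriminant. They also studied non-identical distributions and mixtures in the strongly log-concave case, where exponential tails are absent.

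Recently, Grechuk, Gorban, Mirkes and Tyukin [8] proved exponential separability of i.i.d. log-concave points from the slicing theorem; see also the depth estimates in [9]. This is the i.i.d. case of the first row of the table. To our knowledge, the other two rows and the extension to dependent log-concave data are new.

Several ideas in Section 6 come from convex geometry:

- Letwin and Mikulincer applied the Gaussian correlation inequality to sets of directions with small $p$-th moments (see [10, Section 2]). Their lower bound $e^{-Cp}$ for each set is too weak to be multiplied over many distributions. Proposition 2 supplies the bound we need.
- Lemma 1 refines the Gaussian comparison of Eldan and Lehec [11], using a trace functional in the manner of Guan [12].
- Bizeul [13] and Paouris and Pathak [14] recently obtained optimal mean-width bounds for a single convex body. The paper [14] also uses Gaussian comparisons with a Lipschitz error term, random vectors in the polar body, and local widths.
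- For one distribution, a covering estimate of the form in Theorem 1(i) appears in [15].

## 2. Log-concave sources: preliminaries

We write $(x,y)$ and $\|x\|$ for the Euclidean inner product and norm, and $\mathbb B_n$ for the unit ball. The vector $G$ is standard Gaussian, with distribution $\gamma_n$. For a compact set $T$, let $h_T(w)=\max_{x\in T}(w,x)$. Let $N(T,r)$ be the least number of balls of radius $r$, with centres in $T$, that cover $T$. Unless stated otherwise, $c,C,C_1,\dots$ are positive absolute constants.

A distribution is *isotropic*, or whitened, if it has mean $0$ and covariance $I$.

**Definition 1.** A *source* is a log-concave distribution $\mu$ on $\mathbb R^n$ with mean $0$ and covariance $\preceq I$. Degenerate distributions, including the point mass at $0$, are allowed. For $p\ge1$ put
$$\|w\|_{p,\mu}=\Big(\int|(w,x)|^p\,d\mu(x)\Big)^{1/p}.$$
The *centroid body* $Z_p(\mu)$ is the symmetric convex set with this support function.

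We use the following results.

**(F1)** Linear images, products, convolutions and restrictions to convex sets preserve log-concavity. Every source satisfies $\|w\|_{p,\mu}\le Cp\|w\|$. Every isotropic log-concave $X$ satisfies Paouris's inequality $\mathbf P(\|X\|\ge C\sqrt n)\le e^{-\sqrt n}$. See [16].

**(F2) The slicing theorem** [17]. A log-concave density on $\mathbb R^d$ with covariance $\Sigma$ is bounded by $C^d(\det\Sigma)^{-1/2}$.

**(F3) The Kannan–Lovász–Simonovits theorem** [18]. An isotropic log-concave $X$ satisfies $\operatorname{Var}f(X)\le C\,\mathbb E\|\nabla f(X)\|^2$ for smooth $f$.

We need (F3) only for quadratic forms (see also [19]). For a unit vector $\theta$, let $H=\mathbb E\,(X,\theta)XX^\top$. Then
$$\|H\|_{HS}^2=\mathbb E\,(X,\theta)(HX,X)\le\sqrt{\operatorname{Var}(HX,X)}\le C\|H\|_{HS}.$$
Hence there is an absolute constant $\kappa\ge1$ such that
$$\big\|\mathbb E\,(X,\theta)XX^\top\big\|_{HS}^2\le\kappa.\tag{1}$$

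**(F4) Gaussian inequalities** [20, 21]. Let $K,K'$ be closed symmetric convex sets.

- Anderson's inequality and the shift inequality: $e^{-\|z\|^2/2}\gamma_n(K)\le\gamma_n(K+z)\le\gamma_n(K)$.
- Royen's correlation inequality: $\gamma_n(K\cap K')\ge\gamma_n(K)\gamma_n(K')$.
- Concentration: $\mathbf P(f(G)\le\mathbb Ef(G)-s)\le e^{-s^2/2}$ for $1$-Lipschitz $f$ and $s\ge0$.
- Isoperimetry: if $\gamma_n(K)\ge\frac12$, then $\gamma_n(K+s\mathbb B_n)\ge1-\frac12e^{-s^2/2}$.
- Sudakov's inequality: $\ln N(T,r)\le C(\mathbb Eh_T(G))^2/r^2$.

## 3. General stochastic separation theorem

Let $1\le k<M$. Call $a\in\mathbb R^M$ a *$k$-contrast* if its positive entries sum to $1$, its negative entries sum to $-1$, and at most $k$ entries are positive.

**Definition 2.** Points $x_1,\dots,x_M$ are *$k$-separable with gap $g>0$* if $\|\sum_ja_jx_j\|\ge g$ for every $k$-contrast $a$.

Equivalently, every group of at most $k$ points is separated from all other points by a slab of width $g$. For $k=1$ this implies linear separability in the sense of [1].

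Some hypothesis must prevent the points from copying one another. We use a version of the SmAC condition that involves only balls.

**Definition 3.** Random points $x_1,\dots,x_M$ are *$(k,\sigma,\beta)$-smeared* if
$$\mathbf P\Big(\Big\|\sum_ja_jx_j-z\Big\|\le\sigma\sqrt{n/k}\Big)\le e^{-\beta n}$$
for every fixed $k$-contrast $a$ and every $z\in\mathbb R^n$.

**Proposition 1.** Suppose that $(x_1,\dots,x_M)$ is log-concave in $\mathbb R^{nM}$, with covariance $\succeq s^2I$. Then the points are $(k,cs,1)$-smeared for every $k$. The same holds for mixtures of such joint distributions.

*Proof.* The vector $\sum a_jx_j$ is log-concave, with covariance at least $s^2\|a\|^2I\succeq(s^2/k)I$. By (F2), its density is at most $(C\sqrt k/s)^n$. A ball of radius $\sigma\sqrt{n/k}$ has volume at most $(\sigma\sqrt{2\pi e/k})^n$. The product is at most $e^{-n}$ for $\sigma=cs$. The condition in Definition 3 is preserved by mixing. ∎

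**Example 1 (Independent data).** Proposition 1 applies to independent log-concave points with arbitrary means and covariances $\succeq s^2I$, and to samples from mixtures of such distributions. After scaling by $\sqrt n$, it covers the randomly perturbed data of [1].

**Example 2 (Data with memory).** Let $x_1=\eta_1$ and $x_j=A_jx_{j-1}+\eta_j$. Here the $A_j$ are fixed matrices of norm at most $1$, and the $\eta_j$ are independent and log-concave with covariances $\succeq s^2I$. The map $(x_j)\mapsto(\eta_j)$ has norm at most $2$. So the joint covariance of the $x_j$ is at least $(s^2/4)I$, and Proposition 1 applies.

**Example 3 (SmAC data).** Take a SmAC family in the unit ball, with the constants $A,B,C$ of [1], and scale it by $\sqrt n$. A $1$-contrast has one entry equal to $1$. Conditioning on all other points shows that the family is $(1,A,\frac12\ln\frac1B)$-smeared for large $n$.

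The separation theorem is based on the following decomposition, proved in Section 6.

**Theorem 1 (Core and residual).** Let $\mu_1,\dots,\mu_L$ be sources and $p\ge1$. Define their *core* by $Z=\operatorname{conv}\bigcup_lZ_p(\mu_l)$.

(i) For every $r>0$,
$$\ln N(Z,r)\le C\Delta(r),\qquad\text{where}\quad\Delta(r)=\frac{pn+p^2\ln(2L)}{r^2}+\frac{p\sqrt n}{r}.$$

(ii) There is an absolute constant $C_0$ such that, if $p\le n$, then for every $l$
$$\mu_l\big(eZ+C_0\sqrt n\,\mathbb B_n\big)\ge1-9e^{-p/2}.$$

**Theorem 2.** For all $R\ge0$ and $\sigma,\beta>0$ there is $c=c(R,\sigma,\beta)>0$ with the following property. Let the points $x_j=y_j+\xi_j$, $j=1,\dots,M$, be $(k,\sigma,\beta)$-smeared. Assume that $\|y_j\|\le R\sqrt n$ almost surely, and that the distribution of each $\xi_j$ is one of $L$ given sources or a mixture of them. If
$$k\left(\ln\frac{eM}{k}+\frac{\ln^2M\,\ln(2L)}{n}\right)\le cn,\tag{2}$$
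then the points are $k$-separable with gap $\frac\sigma3\sqrt{n/k}$, with probability at least
$$1-e^{-\beta n/2}-e^{-\max\{\sqrt n,\,\ln M\}}.$$

No independence is assumed. The centres $y_j$ may be random and may depend on all the $\xi_i$. Bounded data, such as those of Example 3, correspond to $\xi_j=0$.

*Proof.* Put $g=\frac\sigma3\sqrt{n/k}$, $\ell=\max\{\sqrt n,\ln M\}$ and $p=6\ell$. The function $k\ln(eM/k)$ increases on $[1,M]$, so (2) gives $\ln(eM)\le cn$. For $c\le1/36$ we therefore have $n\ge36$, $p\le n$ and $k\le n$.

*Step 1: decomposition.* Let $Z$ be the core for this $p$. By Theorem 1(ii), all $\xi_j$ lie in $eZ+C_0\sqrt n\,\mathbb B_n$, except with probability $9Me^{-3\ell}\le e^{-\ell}$.

If $\ln M\le\sqrt n$, then $eZ\subset C\sqrt n\,\mathbb B_n$ by (F1), and we set $T=\{0\}$. Otherwise we set $T=eZ$. In both cases $T$ is non-random, and outside the exceptional event
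$$x_j=b_j+v_j,\qquad b_j\in T,\qquad\|v_j\|\le R_1\sqrt n\quad\text{for all }j,\tag{3}$$
where $R_1=R+C$.

We claim that $N(4T,g)\le e^{\beta n/4}$ if $c$ is small. Only the case $\ln M>\sqrt n$ needs an argument. In this case $\ln k\le\ln n\le\frac34\sqrt n\le\frac34\ln M$, so $\ln M\le4\ln(eM/k)$. Theorem 1(i) gives
$$\ln N(4T,g)\le C\Delta\Big(\frac{g}{4e}\Big)\le C(\sigma)\,k\Big(\ln M+\frac{\ln^2M\,\ln(2L)}n\Big),$$
and the claim follows from (2).

*Step 2: discretisation.* We use Maurey's sampling argument [22]. Let $m=k\lceil18R_1^2/\sigma^2\rceil$, and let $\mathcal A$ be the set of $k$-contrasts with entries in $\frac1m\mathbb Z$. For small $c$, condition (2) gives
$$|\mathcal A|\le\binom{M+m-1}{m}^2\le\Big(\frac{2eM}{k}\Big)^{2m}\le e^{\beta n/4}.$$

Suppose that (3) holds and that $\|\sum a_jx_j\|<g$ for some $k$-contrast $a$. Draw $m$ indices from the probability vector $a^+$ and $m$ indices from $a^-$, all independently. The difference $a'$ of the two frequency vectors belongs to $\mathcal A$. With respect to this sampling,
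$$\mathbb E\Big\|\sum_j(a_j'-a_j)v_j\Big\|^2\le\frac{2R_1^2n}{m}\le g^2.$$
Moreover $\sum|a_j'-a_j|\le4$, so $\sum(a_j'-a_j)b_j\in4T$. Hence some $a'\in\mathcal A$ satisfies
$$\sum_ja_j'x_j\in4T+2g\mathbb B_n.\tag{4}$$

*Step 3: union bound.* The set in (4) is covered by $e^{\beta n/4}$ non-random balls of radius $3g=\sigma\sqrt{n/k}$. By Definition 3, the probability that (4) holds for some $a'\in\mathcal A$ is at most $e^{\beta n/4}e^{\beta n/4}e^{-\beta n}=e^{-\beta n/2}$. ∎

## 4. Optimality of the capacity

Both terms in (2) are necessary, even for independent, centred and whitened data.

**Theorem 3.** There is an absolute constant $C_*$ with the following property. Let $1\le k\le n$, $k<M$, $1\le L\le M$, and
$$k\left(\ln\frac{eM}{k}+\frac{\ln^2M\,\ln(2L)}{n}\right)\ge C_*n.$$
Then there is a mixture $\mu$ of at most $L$ isotropic log-concave distributions such that i.i.d. points from $\mu$ satisfy
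$$\mathbf P\Big(\frac{x_1+\dots+x_k}{k}\in\operatorname{conv}\{x_{k+1},\dots,x_M\}\Big)\ge1-2e^{-\sqrt n}.$$

By Proposition 1, these points satisfy all hypotheses of Theorem 2 except (2), with $R=0$ and absolute constants $\sigma,\beta$.

*Proof.* Given the labels of the mixture components, $k^{-1/2}(x_1+\dots+x_k)$ is isotropic and log-concave. By (F1), the mean of the first $k$ points has norm at most $s=A\sqrt{n/k}$, except with probability $e^{-\sqrt n}$. Here $A\ge1$ is absolute.

Put $z=M/n$. Fix $z_0\ge2^{16}$ such that $2(2ez)^22^{-z^{1/4}/4}\le1/e$ for all $z\ge z_0$. We will show that $z\ge z_0$, and choose $\mu$ so that
$$\mu\{x:(w,x)\ge s\}\ge\varepsilon:=z^{-3/4}\quad\text{for all unit vectors }w.\tag{5}$$

This suffices. The number $M'=M-k\ge M/2$ of remaining points satisfies $\varepsilon M'\ge8$. By the $\varepsilon$-net theorem [23], they meet every closed half-space of measure at least $\varepsilon$, except with probability
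$$2\Big(\frac{2eM'}{n+1}\Big)^{n+1}2^{-\varepsilon M'/2}\le2(2ez)^{2n}2^{-nz^{1/4}/4}\le e^{-n}.$$
By (5), their convex hull then contains $s\mathbb B_n$.

Let $C'\ge14$ be a large absolute constant. The constant $C_*\ge2C'$ is chosen after $C'$.

*Case 1: $k\ln(eM/k)\ge C'n$.* Since $k\ln(en/k)\le n$, we have $\ln z\ge(C'-1)n/k$. Take $\mu=\gamma_n$. The left side of (5) is at least $e^{-3s^2}=e^{-3A^2n/k}$. Both (5) and $z\ge z_0$ hold if $C'$ is large.

*Case 2: $k\ln(eM/k)<C'n$.* Now
$$k\ln^2M\,\ln(2L)\ge C_*n^2/2.\tag{6}$$
In particular $\ln^3(2M)\ge C_*n/2$. For large $C_*$ this gives $M\ge z_0n^3$.

Let $d$ be the largest integer in $[1,n]$ with $5^d\le L^{1/4}$, and let $d=1$ if there is none. If $d<n$, then $\ln(2L)\le14d$. If $d=n$, then $\ln(2L)\le\ln(eM)<C'n$. So $\ln(2L)\le C'd$ in both cases. Put $L'=5^d$ if $d\ge2$ and $L'=1$ otherwise. Then $L'\le L^{1/4}\le M^{1/4}$.

Split $\mathbb R^n$ into $\lceil n/d\rceil\le2n/d$ coordinate blocks of dimension at most $d$. In each block choose a list of $L'$ unit vectors such that every $v$ in the block satisfies $|(v,\theta)|\ge\|v\|/2$ for some listed $\theta$. A $\frac12$-net of the sphere provides such a list, and one vector suffices when $d=1$.

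For each $l\le L'$, take the $l$-th vector of every block and complete these vectors to an orthonormal basis. Let $\mu_l$ have independent coordinates in this basis, each with density $2^{-1/2}e^{-\sqrt2|t|}$. Let $\mu$ be the average of the $\mu_l$.

A unit vector $w$ has a block of norm at least $\sqrt{d/(2n)}$. So $|(w,\theta)|\ge\sqrt{d/(8n)}$ for a vector $\theta$ of some basis $l$. Under $\mu_l$, the contribution of the other coordinates to $(w,x)$ is symmetric and independent of $(x,\theta)$. Therefore
$$\mu\{(w,x)\ge s\}\ge\frac1{4L'}\exp\big(-4s\sqrt{n/d}\big).$$
By (6), for large $C_*$,
$$4s\sqrt{n/d}=\frac{4An}{\sqrt{kd}}\le4A\sqrt{\frac{2C'}{C_*}}\,\ln M\le\frac14\ln M.$$
The measure is thus at least $\frac14M^{-1/2}$. This is at least $z^{-3/4}$, because $M\ge256n^3$. ∎

**Corollary 1.** For $L\ge1$ put $\Lambda=\max\{n/\sqrt{\ln 2L},\,n^{2/3}\}$. Consider $M\ge2$ independent isotropic log-concave points with at most $L$ different distributions.

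- If $\ln M\le c\Lambda$, the points are linearly separable with probability at least $1-e^{-n/2}-e^{-\sqrt n}$.
- If $\ln M\ge C\Lambda$, the distributions can be chosen so that the expected fraction of separable points is at most $2e^{-\sqrt n}$.

*Proof.* At most $\min\{L,M\}$ distributions occur. Apply Theorems 2 and 3 with $k=1$ and this number of sources. In Theorem 3, symmetry shows that the expected fraction of separable points is at most $2e^{-\sqrt n}$. Some fixed assignment of the mixture labels satisfies the same bound. ∎

## 5. Stochastic separation by Fisher's linear discriminant

Theorem 2 shows that correctors exist. A one-shot corrector should also be built from the error itself, without the other data points. Fisher's discriminant uses the error $x$ as the weight vector. We first subtract from $x$ a component that lies in a dilate of the core.

Let $Y\subset R\sqrt n\,\mathbb B_n$ be a finite set of centres, and let $Z$ be the core of $\mu_1,\dots,\mu_L$ for a given $p$. Put $Q=\operatorname{conv}(\pm Y)+eZ$. Let $\pi_i(x)$ be the point of $2^iQ$ nearest to $x$, and define
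$$F(x)=\frac1J\sum_{i=1}^Jw_i(x),\qquad w_i(x)=x-\pi_i(x).$$
Each $w_i$ is $1$-Lipschitz, and so is $F$.

**Theorem 4.** For all $R\ge0$, $\sigma,\beta>0$ and $\alpha\in(0,1)$ there are positive $J,c,C$, depending only on these parameters, with the following property. Let $1\le p\le cn/\sqrt{\ln2L}$ and $|Y|\le e^p$. Let $x,x'$ be independent, each distributed as a mixture of the sources translated by points of $Y$. Assume that
$$\mathbf P(\|x-z\|\le\sigma\sqrt n)\le e^{-\beta n}\quad\text{for all }z.$$
Then, with probability at least $1-Ce^{-p/2}$, we have $\|F(x)\|\ge\sigma\sqrt n/3$ and
$$|(F(x),F(x'))|\le\alpha\,(F(x),F(x)),\qquad|(F(x),x')|\le\alpha\,(F(x),x).\tag{7}$$

The first inequality in (7) is Fisher separability of the preprocessed data. The second says that the same weight vector is a linear discriminant for the raw data.

*Proof.* Take $J=\lceil108C_0^2/(\alpha\sigma^2)\rceil$. We may assume that $c$ is so small that $p\le\min\{n,\beta n\}$. We consider three events.

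(a) Both $x$ and $x'$ are within $C_0\sqrt n$ of $Q$. By Theorem 1(ii), this fails with probability at most $18e^{-p/2}$.

(b) For all $i\le J$, we have $|(w_i(x),x')|\le h_Q(w_i(x))$, and the same holds with $x$ and $x'$ interchanged. For a fixed $w$, Markov's inequality gives $\mathbf P(|(w,x')|>h_Q(w))\le e^{-p}$. By independence, (b) fails with probability at most $2Je^{-p}$.

(c) $\operatorname{dist}(x,2^JQ)\ge\sigma\sqrt n/3$. For small $c$, Theorem 1(i) covers $2^JeZ$ by $e^{\beta n/4}$ balls of radius $\sigma\sqrt n/3$. Maurey's argument covers $2^J\operatorname{conv}(\pm Y)$ by $(2|Y|)^m\le e^{\beta n/4}$ such balls, where $m=1+\lceil9\cdot4^JR^2/\sigma^2\rceil$. So (c) fails with probability at most $e^{-\beta n/2}$.

Assume that all three events hold. The nearest point satisfies $(w_i(x),\pi_i(x))=2^ih_Q(w_i(x))$, so
$$(w_i(x),x)=\|w_i(x)\|^2+2^ih_Q(w_i(x)).\tag{8}$$
By (a), $\|w_i(x)\|\le C_0\sqrt n$ and $(w_i(x),x)\le h_Q(w_i(x))+C_0^2n$. Comparing with (8), we get
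$$h_Q(w_i(x))\le2^{1-i}C_0^2n.$$
For $j\le i$, event (b) and the inclusion $\pi_j(x')\in2^jQ$ now give
$$|(w_i(x),w_j(x'))|\le(1+2^j)\,h_Q(w_i(x))\le4\cdot2^{-|i-j|}C_0^2n.$$
Interchanging $x$ and $x'$ gives the same final bound for $j>i$. Summing over $i$ and $j$,
$$|(F(x),F(x'))|\le\frac{12C_0^2n}{J},\qquad|(F(x),x')|\le\frac{2C_0^2n}{J}.$$

On the other hand, $x-F(x)\in2^JQ$, so (c) gives $\|F(x)\|^2\ge\sigma^2n/9$. By (8) and convexity, $(F(x),x)\ge\|F(x)\|^2$. The choice of $J$ yields (7). ∎

For isotropic sources, the small-ball hypothesis follows from (F2). Thus $M$ pairwise independent points from $L$ isotropic sources satisfy (7) for all ordered pairs, with probability at least $1-\delta$, provided that
$$M\le a\sqrt\delta\,\exp\big(bn/\sqrt{\ln2L}\big).$$
Here $a,b>0$ depend only on $\alpha$. For $L\le M$, Theorem 3 shows that no linear classifier can improve the order of this exponent.

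## 6. The core of a family of log-concave distributions

It remains to prove Theorem 1. The main step is the following estimate. Its lower bound is close enough to $1$ to be multiplied over $L$ sources once $u$ is of order $\sqrt{\ln L}$.

**Proposition 2.** Let $\mu$ be a source, and let $p,u\ge1$ satisfy $pu^2\ge n$. Then
$$\gamma_n\{w:\|w\|_{p,\mu}\le Cpu\}\ge\exp\big(-ne^{-u^2}\big).$$

### 6.1. Comparison with a Gaussian vector

**Lemma 1.** Let $X$ be isotropic and log-concave, and let $\varphi$ be a norm with $\varphi(w)\le r\|w\|$. For every $u\ge1$,
$$\mathbb E\varphi(X)\le C_1u\,\mathbb E\varphi(G)+r\sqrt n\,e^{-u^2}.$$

*Proof.* By conditioning on large balls and whitening again, we may assume that $X$ is bounded.

We use the standard properties of Eldan's stochastic localisation [24]. There are a Brownian motion $W_t$ and an adapted process of log-concave distributions $\nu_t$, all with the same support as $X$, such that $\nu_0$ is the distribution of $X$. Their means $m_t$ and covariances $A_t$ satisfy
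$$dm_t=A_t\,dW_t,\qquad dA_t=\sum_lH_{l,t}\,dW_t^l-A_t^2\,dt,\qquad0\prec A_t\preceq I/t.$$
Here $H_{l,t}=\int(x-m_t)_l\,(x-m_t)(x-m_t)^\top d\nu_t$. The limit $m_\infty=\int_0^\infty A_t\,dW_t$ has the distribution of $X$.

*Step 1: large eigenvalues of $A_t$.* For $b\ge1$ put $f(\lambda)=\ln(1+e^{b(\lambda-2)})$. This function is increasing and convex. For $\lambda>0$ it satisfies
$$f(\lambda)\ge b(\lambda-2)_+,\qquad f''(\lambda)\le b^2f(\lambda),\qquad\lambda^2f''(\lambda)\le b^2\lambda^2e^{-b|\lambda-2|}\le4b^2.$$

Let $\lambda_i$ be the eigenvalues of $A_t$. Let $\tau_{ijl}$ be the third moments of the whitened $\nu_t$ in the corresponding eigenbasis. Put $q_{ij}=(f'(\lambda_i)-f'(\lambda_j))/(\lambda_i-\lambda_j)$, with $q_{ij}=f''(\lambda_i)$ when the eigenvalues coincide. By Itô's formula, the drift of $\operatorname{Tr}f(A_t)$ equals
$$\frac12\sum_{i,j,l}\lambda_i\lambda_j\lambda_l\,q_{ij}\,\tau_{ijl}^2-\sum_i\lambda_i^2f'(\lambda_i).$$

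Cauchy's mean value theorem, applied to $f'$ and $-1/\lambda$, gives $\lambda_i\lambda_jq_{ij}=\zeta^2f''(\zeta)$ for some $\zeta$ between $\lambda_i$ and $\lambda_j$. Let $\lambda_*=\max\{\lambda_i,\lambda_j,\lambda_l\}$. If $\lambda_*\le3$, then $\lambda_l\zeta^2f''(\zeta)\le27b^2f(\lambda_*)$. If $\lambda_*>3$, this quantity is at most $4b^2\lambda_*\le12b^2f(\lambda_*)$. In both cases,
$$\lambda_i\lambda_j\lambda_l\,q_{ij}\le27b^2\big(f(\lambda_i)+f(\lambda_j)+f(\lambda_l)\big).$$

By (1), $\sum_{j,l}\tau_{ijl}^2\le\kappa$ for each $i$. So the drift is at most $41\kappa b^2\operatorname{Tr}f(A_t)$. The martingale part has bounded coefficients, and $f(1)\le e^{-b}$. Grönwall's lemma gives
$$\mathbb E\operatorname{Tr}f(A_t)\le n\exp(-b+41\kappa b^2t).$$

Let $t_0=1/(328\kappa u^2)$. For a given $t\le t_0$, choose $b=1/(82\kappa t)\ge4u^2$. Then $\mathbb E\operatorname{Tr}(A_t-2I)_+\le82\kappa t\,ne^{-2u^2}$. Since $A_t\preceq I/t$, we obtain
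$$\int_0^{t_0}\mathbb E\operatorname{Tr}\big[(A_t-2I)_+^2\big]\,dt\le82\kappa t_0\,ne^{-2u^2}\le ne^{-2u^2}.\tag{9}$$

*Step 2: splitting the martingale.* Put $D_t=(A_t-2I)_+$ for $t\le t_0$, and $D_t=0$ afterwards. By (9) and the Itô isometry,
$$\mathbb E\varphi\Big(\int D_t\,dW_t\Big)\le r\sqrt n\,e^{-u^2}.$$

The remainder $B_t=A_t-D_t$ satisfies $0\preceq B_t\preceq\omega(t)I$, where $\omega(t)=2$ for $t\le t_0$ and $\omega(t)=1/t$ afterwards. We have $\int_0^\infty\omega^2\le2/t_0=656\kappa u^2$. Let $W'$ be an independent Brownian motion. By Lévy's characterisation, both vectors
$$\int B_t\,dW_t\pm\int\big(\omega(t)^2I-B_t^2\big)^{1/2}dW_t'$$
are centred Gaussian with covariance $(\int\omega^2)I$. Their average is $\int B_t\,dW_t$. Hence $\mathbb E\varphi(\int B_t\,dW_t)\le C_1u\,\mathbb E\varphi(G)$, with $C_1=\sqrt{656\kappa}$. ∎

### 6.2. Directions with small moments

**Lemma 2.** Let $\mu$ be isotropic and log-concave. Let $\nu$ be $\mu$ conditioned on a half-space of measure $e^{-q}$, and let $\Sigma$ be the covariance of $\nu$. For $0<t\le1$,
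$$\ln\det(I+t\Sigma)\le C(q+tn).$$

*Proof.* Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma$ that exceed a constant $\lambda_0\ge2$, chosen below. The other eigenvalues contribute at most $\lambda_0tn$, so we may assume $d\ge1$.

Project $\mu$ and $\nu$ onto the span of the $d$ corresponding eigenvectors. The resulting densities $f$ and $g$ satisfy $g\le e^qf$. By Jensen's inequality,
$$-\int g\ln g\le2\ln\int\sqrt g\le q+2\ln\int\sqrt f.$$

Log-concavity gives $f(x/2)\ge\sqrt{f(x)f(0)}$, so $\int\sqrt f\le2^d/\sqrt{f(0)}$. Since $f$ is isotropic and log-concave, $\ln f(0)\ge\int f\ln f\ge-\frac d2\ln(2\pi e)$. On the other hand, (F2) gives $-\int g\ln g\ge\frac12\sum_{i\le d}\ln\lambda_i-Cd$. Together,
$$\sum_{i\le d}\ln\lambda_i\le2q+C'd$$
for an absolute $C'\ge1$.

With $\lambda_0=e^{2C'}$ this yields $\sum_{i\le d}\ln\lambda_i\le4q$. Finally, $\ln(1+t\lambda_i)\le2\ln\lambda_i$ for $i\le d$. ∎

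In the next two lemmas, $X$ has a symmetric isotropic log-concave distribution $\mu$, and $\|\cdot\|_p$ denotes the non-random norm $\|\cdot\|_{p,\mu}$.

**Lemma 3.** Let $0<t\le1$ and $Y=X+G/\sqrt t$, with $G$ independent of $X$. Put $m(y)=\mathbb E[X\mid Y=y]$ and $S=t(Y-m(Y))$. For $p\ge1$,
$$\mathbb E\|S\|_p\le C_2(p+tn).$$

*Proof.* The function $V(y)=-\ln\int e^{-t\|y-x\|^2/2}d\mu(x)$ is convex by (F1), and $\nabla V(y)=t(y-m(y))$.

For a distribution $\pi$ with mean $m_\pi$, put $\Phi(\pi)=D(\pi\|\mu)+\frac t2\operatorname{Tr}\operatorname{Cov}\pi$, where $D$ is relative entropy. The Gibbs variational principle states that
$$V(z)\le\Phi(\pi)+\tfrac t2\|z-m_\pi\|^2,$$
with equality when $\pi$ is the distribution of $X$ given $Y=z$. The equality case shows that $V(y)\ge\frac t2\|y-m(y)\|^2$. Apply the inequality at $z=y+m_\pi-m(y)$ and use convexity. For all $y$ and $\pi$ we get
$$\big(\nabla V(y),\,m_\pi-m(y)\big)\le V(z)-V(y)\le\Phi(\pi).\tag{10}$$

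Fix $y$ with $w=\nabla V(y)\ne0$. Choose $s>0$ with $\mathbf P(|(w,X)|\ge s)=e^{-p}$. By symmetry, the tail function of $|(w,X)|$ is log-concave on $[0,\infty)$. So $\mathbf P(|(w,X)|\ge vs)\le e^{-pv}$ for $v\ge1$, and
$$\|w\|_p^p\le s^p\Big(1+\int_1^\infty pv^{p-1}e^{-pv}dv\Big)\le2s^p.$$
Let $\nu$ be $\mu$ conditioned on the half-space $\{(w,x)\ge s\}$, whose measure is $e^{-q}$ with $q=p+\ln2$. Then $\|w\|_p\le2s\le2(w,m_\nu)$.

Let $\Sigma$ be the covariance of $\nu$. Take $X'\sim\nu$ and $Y'=X'+G'/\sqrt t$, with $G'$ an independent standard Gaussian vector. Let $\pi$ be the conditional distribution of $X'$ given $Y'$. Then $\mathbb Em_\pi=m_\nu$. The Gaussian bound for mutual information gives
$$\mathbb ED(\pi\|\mu)=D(\nu\|\mu)+I(X';Y')\le q+\tfrac12\ln\det(I+t\Sigma).$$
Comparison with the best linear estimate of $X'$ from $Y'$ gives
$$t\,\mathbb E\operatorname{Tr}\operatorname{Cov}\pi\le\operatorname{Tr}\big[t\Sigma(I+t\Sigma)^{-1}\big]\le\ln\det(I+t\Sigma).$$
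By Lemma 2, $\mathbb E\Phi(\pi)\le C(p+tn)$.

Averaging (10) over $\pi$, we obtain
$$\|\nabla V(y)\|_p\le2\big(\nabla V(y),m(y)\big)+C(p+tn).$$
This also holds when $\nabla V(y)=0$. It remains to average over $y=Y$. Since $\mathbb E(Y,m(Y))=\mathbb E(Y,X)=n$, we have $\mathbb E(S,m(Y))=t(n-\mathbb E\|m(Y)\|^2)\le tn$. ∎

**Lemma 4.** Let $p,u\ge1$ and $pu^2\ge n$. Put $U=\{w:\|w\|_p\le1\}$. Then
$$\gamma_n\big(C_3pu\,U+4\sqrt n\,e^{-u^2}\mathbb B_n\big)\ge\tfrac12.$$

*Proof.* For $r>0$ consider the norm $\varphi(w)=\min_v(\|w-v\|_p+r\|v\|)$. In the notation of Lemma 3,
$$\sqrt t\,G=S-t(X-m(Y)).$$
Jensen's inequality gives $\mathbb E\varphi(X-m(Y))\le2\mathbb E\varphi(X)$. By Lemmas 1 and 3,
$$\sqrt t\,\mathbb E\varphi(G)\le C_2(p+tn)+2tC_1u\,\mathbb E\varphi(G)+2tr\sqrt n\,e^{-u^2}.$$
Choose $\sqrt t=1/(4C_1u)$, so that the middle term is half of the left side. Using $n/u\le pu$, we get
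$$\mathbb E\varphi(G)\le C'pu+r\sqrt n\,e^{-u^2}.$$

Choose $r$ so that the two terms on the right are equal. By Markov's inequality, $\varphi(G)\le4C'pu$ with probability at least $\frac12$. On this event $G=w+v$, where $\|w\|_p\le4C'pu$ and $\|v\|\le4\sqrt n\,e^{-u^2}$. ∎

*Proof of Proposition 2.* Every source is the distribution of $AX$, where $X$ is isotropic and log-concave and $0\preceq A\preceq I$. Anderson's inequality implies $\mathbf P(AG\in K)\ge\mathbf P(G\in K)$ for symmetric convex $K$. So we may assume that $\mu$ is isotropic. Replacing $X$ by $(X-X')/\sqrt2$, with $X'$ an independent copy, decreases the norms $\|w\|_p$ by a factor of at most $\sqrt2$. So we may also assume that $\mu$ is symmetric.

Put $K=C_3pu\,U$. By (F1), we may take $C_3$ so large that $K\supset u\mathbb B_n$. Let
$$r_j=4\sqrt n\,e^{-4^ju^2}\le r_0e^{-3j},\qquad K_j=2^jK+r_j\mathbb B_n.$$
Lemma 4, applied with $2^ju$, gives $\gamma_n(K_j)\ge\frac12$ for all $j\ge0$. We will prove that
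$$\gamma_n(6K)\ge\exp\big(-64ne^{-2u^2}\big).\tag{11}$$
The proposition then follows by using (11) with $2u$ in place of $u$.

If $r_0<1$, then $K_0\subset2K$. Isoperimetry gives
$$\gamma_n(4K)\ge\gamma_n(2K+2u\mathbb B_n)\ge1-\tfrac12e^{-2u^2}\ge\exp(-e^{-2u^2}),$$
which implies (11).

If $r_0\ge1$, we iterate the packing argument from the dual Sudakov inequality [20]. Put $\eta=4^{-j}/2$. Let $E_j\subset r_j\mathbb B_n$ be a maximal set for which the translates $z+\eta K_{j+1}$, $z\in E_j$, are disjoint. The sets $z/\eta+K_{j+1}$ are also disjoint, so the shift inequality gives
$$|E_j|\le2\exp(2\cdot16^jr_j^2).$$
By maximality,
$$r_j\mathbb B_n\subset E_j+2\eta K_{j+1}\subset E_j+2^{1-j}K+r_{j+1}\mathbb B_n.$$

Let $j_*$ be the first index with $r_{j_*}\le1$. Then $j_*\le1+\ln r_0\le r_0^2$, and $r_{j_*}\mathbb B_n\subset K$. The inclusions above give $K_0\subset E+6K$, where $E=\sum_{j<j_*}E_j$ and
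$$|E|\le2^{j_*}\exp\Big(2r_0^2\sum_{j\ge0}(16e^{-6})^j\Big)\le e^{3r_0^2}.$$
By Anderson's inequality, $\frac12\le|E|\,\gamma_n(6K)$. Hence $\gamma_n(6K)\ge e^{-4r_0^2}$, which is (11). ∎

### 6.3. Proof of Theorem 1

Fix $r>0$. For $j\ge0$ put
$$r_j=2^jr,\qquad p_j=(j+1)p,\qquad u_j^2=\frac np+\ln(2L)+\ln\Big(e+\frac{nr_j^2}{p^2}\Big).$$
Let $D_j=Cp_ju_j$, where $C\ge1$ is the constant of Proposition 2, and let
$$K_j=\{w:\ \|w\|_{p_j,\mu_l}\le D_j\text{ for all }l\}.$$
By Proposition 2 and Royen's inequality,
$$\gamma_n(K_j)\ge\exp\big(-Lne^{-u_j^2}\big)\ge\exp\big(-p^2/(2r_j^2)\big).$$

Let $G_j$ be the point of $K_j$ nearest to $G$. The distance to $K_j$ is $1$-Lipschitz and vanishes on $K_j$. Gaussian concentration therefore gives
$$\mathbb E\|G-G_j\|\le p/r_j.\tag{12}$$

**Claim.** If a symmetric convex compact set $T$ satisfies $\mathbb Eh_T(G_j)\le e^3D_j$ for all $j\ge0$, then $\ln N(T,r)\le C\Delta(r)$.

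To prove this, put $T_j=2T\cap r_{j+1}\mathbb B_n$. By (12),
$$\mathbb Eh_{T_j}(G)\le2\,\mathbb Eh_T(G_j)+r_{j+1}\mathbb E\|G-G_j\|\le2e^3D_j+2p\le CD_j.$$
For $z\in T$, the set $T\cap(z+r_{j+1}\mathbb B_n)$ lies in $z+T_j$. Hence $N(T,r_j)\le N(T,r_{j+1})\,N(T_j,r_j/2)$. Also $N(T,r_j)=1$ for large $j$. Sudakov's inequality now gives
$$\ln N(T,r)\le C\sum_{j\ge0}\frac{D_j^2}{r_j^2}\le C\sum_{j\ge0}(j+1)^2\,\frac{p^2u_j^2}{r_j^2}.$$
Since $\ln(e+s^2)\le1+s$ for $s\ge0$, we have $p^2u_j^2/r_j^2\le3\Delta(r_j)\le3\cdot2^{-j}\Delta(r)$. The claim follows.

*Part (i).* We have $h_Z(G_j)=\max_l\|G_j\|_{p,\mu_l}\le D_j$. So the claim applies to $T=Z$.

*Part (ii).* It suffices to treat one source $\mu$, with $L=1$ and $Z=Z_p(\mu)$. Take $m=\lfloor e^p\rfloor$ independent points $X_i\sim\mu$, independent of $G$, and let $P=\operatorname{conv}\{\pm X_i\}$.

For a fixed $w\in K_j$,
$$\mathbb E\,h_P(w)^{p_j}\le mD_j^{p_j}\le(eD_j)^{p_j}.$$
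By Jensen's inequality, the random variable $\mathbb E_Gh_P(G_j)$ obeys the same moment bound. By Markov's inequality, $P$ satisfies the hypothesis of the claim, except with probability $\sum_je^{-2p_j}\le e^{-p}$.

Choose $r=A\sqrt n$. Since $p\le n$, we have $\Delta(r)\le2p/A^2+p/A$. For a large absolute $A$, it follows that $N(P,r)\le e^{p/2}$ with probability at least $1-e^{-p}$.

Call $X_i$ *isolated* if all other sample points are at distance greater than $2r$ from it. A ball of radius $r$ contains at most one isolated point. So the expected number of isolated points is at most $e^{p/2}+me^{-p}$.

Now let $\Omega=\{x:\operatorname{dist}(x,eZ)>2r\}$. For $x\in\Omega$, the ball $x+2r\mathbb B_n$ is disjoint from $eZ$. It therefore lies in a half-space $\{z:(w,z)>e\|w\|_{p,\mu}\}$, which has measure at most $e^{-p}$. Consequently
$$\mathbf P(X_1\text{ is isolated})\ge\mu(\Omega)(1-e^{-p})^{m-1}\ge\mu(\Omega)/e.$$
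Comparing the two estimates and using $m\ge e^p/2$, we find
$$\mu(\Omega)\le e\,(2e^{-p/2}+e^{-p})\le9e^{-p/2}.$$
This proves (ii) with $C_0=2A$. ∎

## 7. Summary

- Condition (2) determines, up to a constant, how many errors one hyperplane is guaranteed to separate from $M$ smeared log-concave points with $L\le M$ sources.
- Under the smearing condition, dependence between points and bounded drift of their centres do not change the order of this capacity.
- Changes in the shape of the distribution do change it. For single errors, the exponent falls from $n$ to $n/\sqrt{\ln2L}$ and stops at $n^{2/3}$.
- Up to a small probability, log-concave data split into a point of a convex core and a residual of norm $O(\sqrt n)$. For independent data, subtracting a core component lets Fisher's discriminant reach the optimal capacity with any fixed threshold.

## 8. Conclusion and outlook

For whitened log-concave data, the parameter that limits linear correction is the number of different distributions in the flow. Its effect is mild: polynomially many sources reduce the exponent only by a factor of order $\sqrt{\ln n}$.

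Two questions remain open here. Our constants are far from the values needed in moderate dimensions, and we do not know the best coefficient of $n^{2/3}$. Also, the map $F$ is defined in terms of the sources, and we give no method for estimating it efficiently from a sample.

## References

[1] A.N. Gorban, A. Golubkov, B. Grechuk, E.M. Mirkes, I.Y. Tyukin, Correction of AI systems by linear discriminants: Probabilistic foundations, Inform. Sci. 466 (2018); arXiv:1811.05321.

[2] A.N. Gorban, I.Y. Tyukin, Stochastic separation theorems, Neural Netw. 94 (2017).

[3] A.N. Gorban, I.Y. Tyukin, Blessing of dimensionality: mathematical foundations of the statistical physics of data, Phil. Trans. R. Soc. A 376 (2018).

[4] I. Bárány, Z. Füredi, On the shape of the convex hull of random points, Probab. Theory Related Fields 77 (1988).

[5] D. Donoho, J. Tanner, Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing, Phil. Trans. R. Soc. A 367 (2009).

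[6] R. Adamczak, A.E. Litvak, A. Pajor, N. Tomczak-Jaegermann, Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling, Constr. Approx. 34 (2011); arXiv:0904.4723.

[7] B. Grechuk, A.N. Gorban, I.Y. Tyukin, General stochastic separation theorems with optimal bounds, Neural Netw. 138 (2021); arXiv:2010.05241.

[8] B. Grechuk, A.N. Gorban, E. Mirkes, I.Y. Tyukin, One-shot separation theorems, arXiv:2612.31976.

[9] S. Brazitikos, A. Giannopoulos, M. Pafis, Half-space depth of log-concave probability measures, Probab. Theory Related Fields 188 (2024).

[10] A. Giannopoulos, M. Pafis, N. Tziotziou, Geometry of the subgaussian body of an isotropic convex body, arXiv:2608.10241.

[11] R. Eldan, J. Lehec, Bounding the norm of a log-concave vector via thin-shell estimates, Lecture Notes in Math. 2116, Springer, 2014.

[12] Q. Guan, A note on Bourgain's slicing problem, arXiv:2412.09075.

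[13] P. Bizeul, Optimal MM* bounds for convex bodies, arXiv:2607.29458.

[14] G. Paouris, R. Pathak, Optimal mean width and metric entropy estimates for convex bodies, arXiv:2607.29522.

[15] A. Giannopoulos, P. Stavrakakis, A. Tsolomitis, B.-H. Vritsiou, Geometry of the $L_q$-centroid bodies of an isotropic log-concave measure, Trans. Amer. Math. Soc. 367 (2015).

[16] S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou, Geometry of Isotropic Convex Bodies, Amer. Math. Soc., 2014.

[17] B. Klartag, J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, Geom. Funct. Anal. 35 (2025).

[18] P. Bizeul, B. Klartag, J. Lehec, Presenting a proof of the Kannan–Lovász–Simonovits conjecture, arXiv:2610.05474.

[19] B. Letwin, The KLS constant is $O(\log^{1/4}n)$, arXiv:2607.24164.

[20] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[21] T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, Far East J. Theor. Stat. 48 (2014).

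[22] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[23] A. Blumer, A. Ehrenfeucht, D. Haussler, M.K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, J. ACM 36 (1989).

[24] B. Klartag, J. Lehec, Isoperimetric inequalities in high-dimensional convex sets, Bull. Amer. Math. Soc. 62 (2025).
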